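# Optimal Switching among Randomly Placed Landmark Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton, Singh, Precup and Ravindran proved that a plan over temporally abstract actions can be improved by interrupting them. They illustrated this with controllers that move straight to nearby landmarks. We determine, up to constant factors, the best performance that any switching among such controllers can achieve in a random, continuous-time version of their task.

The landmarks form a Poisson process in $\mathbb R^d$, with on average between $d^2$ and $e^{\sqrt d}$ of them in range of a point. The goal lies a fixed distance from the start, out of range. With probability tending to one as $d\to\infty$, optimal switching takes time $\Theta(\log d)$. Every plan that runs its controllers to termination takes exponentially longer: $\Omega(d)$ when polynomially many landmarks are in range. In that case, under a suitable fuel limit, the interruption theorem must be applied $\Omega(d/\log d)$ times, even with re-planning in between, before it yields a policy that reaches the goal.

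---

An agent with a fixed collection of controllers can often do better by abandoning a controller before it finishes. Kaelbling (1993) and Dietterich (1998) observed this in hierarchical reinforcement learning, and Sutton, Singh, Precup and Ravindran (1999) proved it for options. In the landmark task of Sutton et al., interruption shortens a trip from 600 steps to 474, while unrestricted motion needs 425. These numbers suggest that switching gains a modest factor and comes close to unrestricted motion. We show that, for randomly placed landmarks in high dimension, neither is true.

Later work has iterated the interruption step (Mann, Mankowitz & Mannor, 2014) and extended it to average reward (Wan, Naik & Sutton, 2021). Liu and Jing (2026) separate the loss that interruption removes from the loss that remains, and show in a gridworld that both can be positive. For random landmarks, a plan without interruptions is a path in a random geometric graph. Lengths of such paths have been studied in fixed dimension (Díaz et al., 2016; Solovey, Salzman & Halperin, 2016), and percolation has been studied in high dimension (Penrose, 1996). We know of no earlier bounds on optimal switching in this setting.

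With polynomially many landmarks in range, our results are as follows.

| Behavior allowed | Time to reach the goal |
|---|---|
| Controllers run to termination | $\Omega(d)$ |
| $o(d/\log d)$ interruptions | $\Omega(d/\log d)$ |
| Unrestricted switching | $\Theta(\log d)$, attained with $O(d\log d)$ switches |
| Unrestricted motion | $\Theta(1)$ |

Section 1 sets up the task. Sections 2–4 prove the bounds, and Section 5 applies them to the interruption theorem.

# 1 Landmark Navigation Framework

The agent starts at $S=0\in\mathbb R^d$ and must reach a goal $G$ with $|G|=D$, where $D>1$ is fixed. Let $\omega_d$ be the volume of the unit ball. Let $\Lambda$ be a Poisson process on $\mathbb R^d$ of intensity $\nu/\omega_d$, so that a unit ball contains $\nu$ of its points on average. We assume throughout that

$$d^2\le \nu\le e^{\sqrt d}.$$

The *landmarks* are $G$ and the points of $\Lambda$. Each landmark $l$ defines an option. The option may be initiated within distance 1 of $l$, moves straight toward $l$ at unit speed, and terminates on arrival. Time is continuous, whereas Sutton et al. use steps of length 0.01. This matters, because Theorem 1 will show that fast behavior requires very frequent switching.

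A *route* is a finite sequence of *legs*

$$x_i=(1-a_i)x_{i-1}+a_il_i,\qquad 0<a_i\le 1,\qquad |l_i-x_{i-1}|\le 1,$$

where each $l_i$ is a landmark. Leg $i$ is *interrupted* if $a_i<1$ and *completed* otherwise. The *duration* of the route is $\sum_i|x_i-x_{i-1}|$. A route is *successful* if it starts at $S$ and ends at $G$. Planning in the semi-Markov decision process (SMDP) defined by the options searches over routes with no interrupted legs.

"With high probability" means with probability tending to 1 as $d\to\infty$, and $d$ is always taken to be large. The constants $c,C>0$ in the theorems depend only on $D$.

We use three standard facts.

- **Mecke's formula** (Last & Penrose, 2017). For $g\ge0$, the expected sum of $g$ over ordered $n$-tuples of distinct points of $\Lambda$ is $(\nu/\omega_d)^n\int g$.
- **Uniform points in the unit ball.** One coordinate of such a point $v$ has density $\Theta(\sqrt d)\,(1-t^2)^{(d-1)/2}$. Comparing even moments with those of a Gaussian gives $E\,e^{\langle v,y\rangle}\le e^{|y|^2/(2d)}$.
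- **Nearest orthonormal frame** (Horn & Johnson, 2013). Let $X$ be a $d\times n$ matrix, $n\le d$, with singular values $\sigma_i$. Its Frobenius distance $\Delta(X)$ from the matrices with orthonormal columns satisfies
$$\Delta(X)^2=\sum_i(\sigma_i-1)^2=\|X\|_F^2-2\|X\|_*+n. \tag{1}$$
Here $\|X\|_*=\sum_i\sigma_i$ is the nuclear norm, which obeys $\|XY\|_*\le\|X\|_F\|Y\|_F$.

# 2 SMDP Planning

We begin with routes that are interrupted rarely or never. In high dimension there are too few of them for any short one to find the goal.

**Theorem 1 (Commitment)** *In the task of Section 1, with high probability:*

*1. Every successful route with duration $T$ and $j$ interrupted legs satisfies $T+j\ge c\,d/\ln\nu$.*

*2. Every successful route with no interrupted legs has duration at least $c\,d\ln d/\ln\nu$.*

**Proof:** The idea is to discretize the switching times and count routes. Let $n=\lfloor c_1d/\ln\nu\rfloor$ for a small constant $c_1$. A *rounded route* is defined like a route from $S$, except that its fractions are multiples of $d^{-2}$ in $[0,1]$, its landmarks lie in $\Lambda$, and the range is $1+1/d$.

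Take a route from $S$ with at most $n$ legs that does not use the landmark $G$. Round each $a_i$ to a multiple $\hat a_i$ of $d^{-2}$. The new positions satisfy

$$\hat x_i-x_i=(1-\hat a_i)(\hat x_{i-1}-x_{i-1})+(\hat a_i-a_i)(l_i-x_{i-1}).$$

Hence $|\hat x_i-x_i|\le n/d^2\le1/d$, and the result is a rounded route.

Each leg of a rounded route has $d^2+1$ possible fractions. Its landmark is either one of at most $d$ earlier ones or a new point in a ball of radius $1+1/d$. By Mecke's formula, the expected number of rounded routes with $i\le n$ legs is at most

$$[(d^2+1)(d+e\nu)]^i\le\nu^{3n}\le e^{3c_1d}.$$

A ball of radius $\rho$ covers at most a fraction $(\rho/D)^{d-1}$ of a sphere of radius $D$, because surface area is monotone on convex bodies. The law of $\Lambda$ is rotation invariant. So the probability that some rounded route with at most $n$ legs ends within $1+1/d$ of $G$ is at most

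$$(n+1)\,e^{3c_1d}\big((1+1/d)/D\big)^{d-1}.$$

Similarly, the probability that one of them chooses a new landmark within $2/3$ of its current position is at most $n\,e^{3c_1d}(2/3)^d$. Both bounds tend to zero if $c_1$ is small. Thus, with high probability, every successful route has more than $n$ legs, and each landmark in its first $n$ legs is more than $1/2$ away when first chosen.

By deleting loops, we may assume that a route completes at most one leg at each landmark. Among its first $n$ legs, at most $j$ are interrupted. At most $j$ more are completed at a previously chosen landmark, since the earlier leg toward that landmark was interrupted. The others have length greater than $1/2$. Hence $n\le 2j+2T$, which proves part 1.

For part 2, a loop-free successful route with no interruptions is a path through distinct landmarks. It has $m>n\ge e\,d^{2/5}$ legs. Let $f$ be the uniform density on the unit ball and $\varphi$ the density of $N(0,I/d)$. Stirling's formula gives $f\le d\varphi$ and $\omega_d\le(2\pi e/d)^{d/2}$. The expected number of such paths with $m$ legs is therefore

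$$\nu^{m-1}\omega_d f^{*m}(G)\le(\nu d)^m(e/m)^{d/2}\le\nu^{2m}d^{-d/5}.$$

With high probability, then, no such path has $m\le M=\lfloor d\ln d/(20\ln\nu)\rfloor$.

If the first $M$ legs of a path have total length less than $M/4$, at least half of them are shorter than $1/2$. The expected number of such initial paths is at most $(2\nu\,2^{-d/2})^M$, which tends to zero. ◇

# 3 Interrupting Options

Switching greedily does not look promising either. At a typical point, the best available heading has cosine only $O(\sqrt{\ln\nu/d})$ with the direction of the goal. The agent can nevertheless steer itself to atypical points.

Consider $k$ landmarks chosen at random in a unit ball. They are nearly orthogonal as seen from its center, so each is at squared distance about $1-1/k$ from their centroid. In most directions, all of them stay in range up to a distance of about $k^{-1/2}$ from the centroid. Rapid switching among them, the "chattering" of relaxed control (Warga, 1972), moves the agent toward the centroid. The batch therefore acts as a single landmark with range $k^{-1/2}$.

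We will arrange batches of sizes $2^J,\dots,4,2$ so that each carries the agent, in constant time, into the range of the next.

**Theorem 2 (Cascade)** *In the task of Section 1, with high probability there is a successful route with duration at most $C\ln d$ and at most $Cd\ln d$ legs.*

Put $\eta=\sqrt{\ln d/d}$. We first show that errors of size $O(\eta)$ can be corrected in constant time.

**Lemma 1 (Crawling)** *With high probability, whenever $|y|\le d-1$ and $|x-y|\le1$, there is a route from $x$ to within $d^{-2}$ of $y$ with duration at most $4|x-y|/\eta$ and $O(d)$ legs.*

**Proof:** Take $1/d$-nets of the ball of radius $d$ and of the unit sphere. Together they give $e^{O(d\ln d)}$ pairs $(x',u')$. For each pair, the region

$$\{l:\ |l-x'|\le1-1/d,\ \langle l-x',u'\rangle\ge\eta\}$$

contains on average at least $\nu d^{-1/2-o(1)}\ge d^{1.4}$ points of $\Lambda$. With high probability none of these regions is empty. Then, for every $|x|\le d$ and unit vector $u$, some landmark $l$ in range of $x$ has $\langle l-x,u\rangle\ge\sigma$, where $\sigma=\eta/2$.

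At distance $\rho\le 1$ from $y$, let $u$ point toward $y$ and move a distance $\sigma\rho$ toward such a landmark. This is possible because $|l-x|\ge\sigma$. The new distance from $y$ is at most $\rho\sqrt{1-\sigma^2}$. Repeating this $O(\sigma^{-2}\ln d)=O(d)$ times suffices, and takes total time at most $2|x-y|/\sigma$. ◇

To choose the batches, split $\Lambda$ into $d$ independent Poisson processes of equal intensity. A *draw at $q$* takes one of these that has not been used and returns a random one of its points within distance 1 of $q$. A draw fails with probability at most $e^{-d}$, and we will make only $O(d/\ln d)$ draws. Up to an event of vanishing probability, the draws therefore return landmarks $q+v$ whose *offsets* $v$ are independent and uniform in the unit ball. This holds even when $q$ depends on earlier draws.

**Lemma 2 (One cascade)** *Let a point $x$ and a landmark $z$ be determined by earlier draws, with $|x|\le 2D$ and $|x-z|\le5/4$. With high probability, $O(d/\ln d)$ further draws and Lemma 1 give a route from $x$ to $z$ with duration $O(\ln d)$ and $O(d\ln d)$ legs.*

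**Proof:** We generate the batches starting from $z$ and traverse them in the opposite order. This works because a stationary sequence has the same linear prediction error forward and backward in time, a classical property of Toeplitz matrices.

*The batches.* Translate so that $x=0$, and assume $|z|>1$, since otherwise one leg suffices. Write $z=\alpha\zeta_{-1}+\zeta_0$, with $\zeta_{-1},\zeta_0$ orthonormal and $0<\alpha\le3/4$. Let $\theta=2^{-1/2}$ and $r_j=\theta^j$. Let $J$ be the largest index with $r_J\ge\eta$.

Set $w_0=\alpha\zeta_{-1}$. For $j=1,\dots,J$, put

$$w_j=\theta(w_{j-1}+\alpha\zeta_{j-1}),$$

and make $k=2^j$ draws at $r_jw_j$. If their offsets are $v_1,\dots,v_k$, put $\zeta_j=r_j\sum_iv_i$. There are at most $2\eta^{-2}$ draws in all. With $P_j=w_j+\zeta_j$, the centroid of batch $j$ is $p_j=r_jP_j$. We also write $p_0=P_0=z$.

*Concentration.* Let $s$ be a sum of at most $k$ offsets, and let $y$ be independent of them. Then

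$$|\langle s,y\rangle|\le4\eta\sqrt k\,|y| \tag{2}$$

except with probability $2d^{-8}$. Also, with high probability every offset has $|v|^2=1-O(\eta^2)$.

Within a batch let $s_m=v_1+\dots+v_m$. The sequence $|s_m|^2-\sum_{i\le m}|v_i|^2$ is a martingale with increments $2\langle v_m,s_{m-1}\rangle$. Stop it when $|s_m|^2>2k$. Its increments are then conditionally subgaussian with variance parameter $8k/d$, so it stays $O(k\eta)$ except with probability $O(d^{-7})$. On this event the stop never occurs, and $|s_m|^2=m+O(k\eta)$ for all $m\le k$.

Combining this with $O(d^2)$ applications of (2) gives, with high probability,

$$\langle\zeta_i,\zeta_j\rangle=\delta_{ij}+O(\eta)\qquad(-1\le i,j\le J). \tag{3}$$

It also gives, for every offset $v$ of batch $j$,

$$\langle v,\zeta_i\rangle=r_j\delta_{ij}+O(\eta),\qquad \langle v,s_m\rangle=O(1+\eta\sqrt k)=O(1).$$

The corresponding landmark $l$ satisfies $l-p_j=v-r_j\zeta_j$. Hence

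$$|l-p_j|^2\le1-r_j^2+O(r_j\eta),\qquad \langle l-p_j,\zeta_i\rangle=O(\eta)\ \text{ for all } i. \tag{4}$$

The centered sums $\bar s_m=\sum_{i\le m}(l_i-p_j)=s_m-mr_j\zeta_j$ of the batch satisfy

$$|\bar s_m|=O(1/r_j),\qquad\langle l-p_j,\bar s_m\rangle=O(1),\qquad \bar s_k=0. \tag{5}$$

All implied constants here are absolute.

*Reversal.* Define waypoints by $y_J=0$ and $y_{j-1}=(1-\alpha)y_j+\alpha p_j$. Put $\gamma_m=\alpha(1-\alpha)^{m-1}\theta^m$. Unrolling this recursion, and also $w_j=\theta((1-\alpha)w_{j-1}+\alpha P_{j-1})$, gives

$$\frac{p_j-y_j}{r_j}=P_j-\sum_{m=1}^{J-j}\gamma_mP_{j+m},\qquad
P_t-\sum_{m=1}^{t}\gamma_mP_{t-m}=\zeta_t+\theta^t(1-\alpha)^tw_0. \tag{6}$$

Suppose for the moment that the $\zeta_i$ are exactly orthonormal. Then $|w_j|=\alpha$ for every $j$, and

$$|P_j|^2=1+\alpha^2,\qquad\langle P_j,P_{j+m}\rangle=\theta^m(\alpha+\alpha^2)\quad(m\ge1).$$

The Gram matrix of $P_0,\dots,P_J$ is thus unchanged when their order is reversed. For $t=J-j$, the two expressions in (6) have the same norm, which is at most $1+\theta^{J-j}$.

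The first expression in (6) is a linear combination of the $\zeta_i$ whose coefficients have absolute sum $O(1)$. By (3), its true squared norm differs from the orthonormal value by $O(\eta)$. Since $r_J=O(\eta)$, this and (4) give

$$|p_j-y_j|\le r_j+O(\eta),\qquad\langle l-p_j,\,p_j-y_j\rangle=O(r_j\eta). \tag{7}$$

The first bound holds for $0\le j\le J$, and the second for every $l$ in batch $j\ge1$.

*The route.* For $j=J,\dots,1$, we move from within $O(\eta)$ of $y_j$ to within $O(\eta)$ of $y_{j-1}$. The segment $[y_j,y_{j-1}]$ points straight at $p_j$. By (4) and (7), every $y$ on it and every $l$ in batch $j$ satisfy

$$|l-y|^2\le1-r_j^2+|y-p_j|^2+C_1r_j\eta .$$

Let $C_2$ be a constant to be chosen. Let $y'$ be the first point of the segment with $|y'-p_j|\le r_j-C_2\eta$. If there is no such point, then (7) shows that the segment has length $O(\eta)$, and we crawl to $y_{j-1}$. Otherwise $|y'-y_j|=O(\eta)$, and we crawl to $y'$. On the rest of the segment,

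$$|l-y|^2\le1-(C_2-C_1)r_j\eta. \tag{8}$$

Now cycle through the landmarks of batch $j$, using the fraction $a=r_j\eta$ on every leg. Let $y(t)=p_j+(1-a)^t(y'-p_j)$. We take $K$ legs, where $K$ is the largest $t$ for which $y(t)$ lies on the segment. Since $(1-a)^K\ge1-\alpha\ge1/4$, we have $Ka\le\ln4$.

Up to the error $d^{-2}$ left by crawling, the position after $t$ legs is $y(t)+\xi$, where

$$\xi=\sum_{i\le k}\lambda_i(l_i-p_j)=\sum_{m<k}(\lambda_m-\lambda_{m+1})\bar s_m .$$

Here $\lambda_i$ is the sum of $a(1-a)^{t-t'}$ over the legs $t'\le t$ aimed at $l_i$. The sequence of these weights in order of $t'$, padded with zeros, has total variation at most $2a$. Summing it over residue classes modulo $k$ cannot increase its variation, so $\sum_m|\lambda_m-\lambda_{m+1}|\le2a$.

By (5), $|\xi|=O(\eta)$ and $\langle l-p_j,\xi\rangle=O(r_j\eta)$. Also $|y(t)-p_j|\le r_j$ and $\eta\le r_j$. The squared distance from the agent to $l$ therefore exceeds $|l-y(t)|^2$ by at most $C_3r_j\eta$, where $C_3$ does not depend on $C_2$. With $C_2=C_1+C_3$, inequality (8) shows that every leg is allowed.

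These $K=O(d)$ legs take time at most $Ka\le\ln 4$ and end within $O(\eta)$ of $y_{j-1}$. Each of the $J=O(\ln d)$ stages thus takes time $O(1)$ and has $O(d)$ legs. After the last stage, (7) places the agent within $1+O(\eta)$ of $z$. One more crawl brings $z$ into range, and one leg reaches it. ◇

**Proof of Theorem 2:** Start with $x=S$. While $R=|x-G|>5/4$, draw a landmark $z$ at $x+\frac23(G-x)/R$. By (2), with high probability

$$|z-x|^2\le\tfrac{13}9+O(\eta)<\tfrac{25}{16},\qquad |z-G|^2\le(R-\tfrac23)^2+1+O(R\eta)\le R^2-\tfrac15 .$$

Move to $z$ by Lemma 2 and repeat. After at most $5D^2$ repetitions we have $R\le5/4$, and a final cascade reaches $G$. ◇

# 4 Limits of Switching

The cascade spends constant time on each of $\Theta(\log d)$ batch sizes. We now show that no route does better, even one that knows all the landmarks and switches arbitrarily often.

**Theorem 3 (Switching limit)** *In the task of Section 1, with high probability every successful route has duration at least $c\ln d$.*

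Counting routes no longer works, because their number of legs is unbounded. We use one property of $\Lambda$ and then argue deterministically. For a set $B$ of landmarks, let $\operatorname{vol}(B)$ be the volume of the parallelepiped they span as vectors from $S$.

**Lemma 3 (Volumes)** *With high probability, $\operatorname{vol}(B)\ge\sqrt D$ for every set $B$ of at most $d^{2/5}$ landmarks that contains $G$ and lies within distance $d$ of $S$.*

**Proof:** Fix $n\le d^{2/5}$ and put $s=d-n-1$. For $l_1,\dots,l_n\in\Lambda$, let $g_i$ be the distance from $l_i$ to the span of $G,l_1,\dots,l_{i-1}$. The volume spanned by these points and $G$ is $D\prod_i g_i$.

Integrating separately along that span and orthogonally to it gives

$$\frac{\nu}{\omega_d}\int_{|l_i|\le d}g_i^{-s}\,dl_i\le\frac{\nu}{\omega_d}\,\omega_id^i\,(d-i)\,\omega_{d-i}\int_0^dg^{\,n-i}\,dg\le\nu d^{O(n)},$$

where we used $\omega_{m-1}/\omega_m\le\sqrt m$. By Mecke's formula, the expected sum of $\prod_ig_i^{-s}$ over all such tuples is at most $\nu^nd^{O(n^2)}=e^{O(d^{0.9})}$. A tuple with volume below $\sqrt D$ contributes at least $D^{s/2}=e^{\Omega(d)}$. Markov's inequality and a sum over $n$ finish the proof. ◇

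Assume from now on that the conclusion of Lemma 3 holds. Fix a successful route with duration $T\le\ln d$, since otherwise there is nothing to prove. Cut it off when $G$ first comes into range, and regard $G$ as chosen at that moment. Let $L$ be the set of chosen landmarks. For $l\in L$, define:

- $x_l$, the position at which $l$ is first chosen;
- $u_l=l-x_l$, so that $|u_l|\le1$;
- $\tau_l$, the sum of the fractions $a_i$ over all legs aimed at $l$.

For $B\subseteq L$, let $U_B$ be the matrix with columns $u_l$, $l\in B$. Write $\Delta(B)=\Delta(U_B)$, which is nondecreasing in $B$, and $\|\tau_B\|=(\sum_{l\in B}\tau_l^2)^{1/2}$.

Each chosen landmark is within distance 1 of the span of those chosen earlier. If a small set $B$ containing $G$ were all of $L$, its volume would be at most 1, contrary to Lemma 3. The next lemma measures how much the landmarks outside $B$ must therefore be used.

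**Lemma 4 (Volume balance)** *Suppose $G\in B\subseteq L$ and $n=|B|\le d^{2/5}$. Partition $L\setminus B$ into blocks $A$ of size at most $d/2$. Put $m_A=\sqrt n\,\|\tau_A\|$ and $m=\sum_Am_A$. Then*

$$\ln D+\Delta(B)^2\le m^2+10\sum_Am_A\,\Delta(B\cup A). \tag{9}$$

**Proof:** We claim that each position of the route can be written as

$$z+\sum_{l\in L\setminus B}b_lu_l,$$

where $z$ is in the span of the members of $B$ used so far, and $b_l$ lies between 0 and the sum of the fractions spent on $l$ so far.

This holds at $S$. A leg with fraction $a$ toward a member of $B$ multiplies every $b_l$ by $1-a$. A leg toward $l\notin B$ replaces $x$ by $(1-a)x+ax_l+au_l$. This averages two earlier representations and adds $a$ to $b_l$. The claim follows by induction.

Apply the claim to $x_l$ for each $l\in B$. Subtracting combinations of earlier columns does not change volume, so $\operatorname{vol}(B)$ is the volume spanned by the columns of

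$$U_B+Y,\qquad Y=\sum_AU_AM_A .$$

Row $l$ of $M_A$ has $n$ entries in $[0,\tau_l]$, so $\|M_A\|_F\le m_A$. Volume is the product of the singular values, and $\ln\sigma\le\sigma-1$. By Lemma 3,

$$\tfrac12\ln D\le\|U_B+Y\|_*-n. \tag{10}$$

Let $\delta=\Delta(B)$ and $\delta_A=\Delta(B\cup A)\ge\delta$. Write $U_B=W+R$, where $W$ has orthonormal columns and $\|R\|_F=\delta$. In the same way, for each block write

$$[U_B\ \ U_A]=[W'\ \ W_A]+[R'\ \ R_A],$$

with remainder of norm $\delta_A$. Then $\|W-W'\|_F\le2\delta_A$. Since $W'^{\top}W_A=0$, it follows that $\|W^\top W_A\|_F\le2\delta_A$.

Split $Y=Y_1+Y_2$, where

$$Y_1=\sum_A(I-WW^\top)W_AM_A,\qquad Y_2=\sum_A(WW^\top W_A+R_A)M_A .$$

These satisfy $W^\top Y_1=0$, $\|Y_1\|_F\le m$, and $\|Y_2\|_*\le3\sum_Am_A\delta_A$.

Because $\|U_B\|_F^2\le n$ and $W^\top Y_1=0$, we have

$$\|U_B+Y_1\|_F^2\le n+2\delta m+m^2.$$

Because $\Delta$ is a distance to a set, $\Delta(U_B+Y_1)\ge\max(\delta-m,0)$, and so $\Delta(U_B+Y_1)^2\ge\delta^2-2\delta m$. Identity (1) now gives

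$$\|U_B+Y_1\|_*-n\le-\tfrac12\delta^2+2\delta m+\tfrac12m^2.$$

Add the bound on $\|Y_2\|_*$, use $\delta m\le\sum_Am_A\delta_A$, and substitute in (10). This yields (9). ◇

**Proof of Theorem 3:** We apply (9) to the most heavily used landmarks at logarithmically many scales, and add the results.

*Ranking the landmarks.* Call a point of $\Lambda$ *near* if the route passes within $1/2$ of it. Every near point is within $3/4$ of one of at most $2T+2$ points on the route.

Suppose that $n=\lceil\ln d\rceil$ points of $\Lambda$ were within $3/4$ of a point $y$ with $|y|\le T$. Write each as $y+v_i$ and expand their exterior product. Terms containing $y$ twice vanish, so these points and $G$ would span a volume of at most

$$D\big[(3/4)^n+nT(3/4)^{n-1}\big]=o(1).$$

This contradicts Lemma 3. Hence there are $O(\ln^2d)$ near points. A leg aimed at any other point of $\Lambda$ has fraction at most twice its length, so the weights $\tau_l$ of all those points sum to at most $2T$.

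Rank $L$ with $G$ and its near members first, followed by the rest in order of decreasing $\tau_l$. Let $k_j=2\lceil d^{1/10}\rceil4^j$, and let $J$ be the largest index with $k_J\le d^{1/3}$. Then $J+1\ge\frac1{10}\ln d$, and $G$ and the near members all have rank at most $k_0/2$. Let $B_j$ consist of the landmarks of rank at most $k_j$. Cut the ranks beyond $k_J$ into consecutive *tail blocks* of size $k_J$, the last possibly smaller.

For $i<J$, let $t_i$ be the total weight of the ranks in $(k_i/2,k_i]$. Put $t_J=T$, so that $\sum_{i\le J}t_i\le3T$. Every weight in $B_{i+1}\setminus B_i$ is at most $2t_i/k_i$. Likewise, every weight in a tail block is at most the mean of the $k_J/2$ weights preceding that block. (This way of bounding sorted blocks is borrowed from sparse recovery; see Candès, Romberg & Tao, 2006.) Therefore

$$\|\tau_{B_{i+1}\setminus B_i}\|\le\frac{4t_i}{\sqrt{k_i}}\quad(i<J),\qquad\sum_{\text{tail }A}\|\tau_A\|\le\frac{4t_J}{\sqrt{k_J}} . \tag{11}$$

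*The largest scale.* Let $H$ be the maximum of $\Delta(B)$ over sets $B$ consisting of $B_J$ and at most two tail blocks. We show that $H=O(T)$.

Take a maximizing $B$ and any other tail block $A$. The set $B\cup A$ has at most four parts, and any two of them together have $\Delta\le H$. Choose for each part a nearest orthonormal frame, which is within $H$ of its matrix.

Any two of these frames, $W_a$ and $W_b$, are each within $2H$ of the corresponding part of a common orthonormal frame. Hence $\|W_a^\top W_b\|_F\le4H$. The frames placed side by side thus have a Gram matrix within $4\sqrt{12}\,H$ of the identity in Frobenius norm. Since $|\sigma-1|\le|\sigma^2-1|$,

$$\Delta(B\cup A)\le2H+4\sqrt{12}\,H\le16H.$$

Apply (9) to $B$ and the remaining tail blocks. Here $|B|\le3k_J\le d^{2/5}$, and $m\le7T$ by (11). We obtain $H^2\le m^2+160\,mH$, so $H=O(T)$.

*Adding the scales.* Put $z_j=(\ln D+\Delta(B_j)^2)^{1/2}$ for $j\le J$, and $z_{J+1}=H$. Apply (9) to $B_j$, using the blocks $B_{i+1}\setminus B_i$ for $j\le i<J$ and the tail blocks. By (11),

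$$z_j^2\le\Big(4\sum_{i=j}^J2^{j-i}t_i\Big)^2+40\sum_{i=j}^J2^{j-i}t_iz_{i+1}.$$

Taking square roots,

$$z_j\le4\sum_{i=j}^J2^{j-i}t_i+\sqrt{40}\sum_{i=j}^J2^{(j-i)/2}\sqrt{t_iz_{i+1}} .$$

Let $Z=\sum_{j=0}^Jz_j$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$Z\le24T+22\sqrt{3T(Z+H)} .$$

Since $H=O(T)$, this forces $Z=O(T)$. But every $z_j$ is at least $\sqrt{\ln D}$, so $Z\ge\frac1{10}\sqrt{\ln D}\,\ln d$. ◇

# 5 Illustration

The interruption theorem of Sutton et al. (1999) starts from a policy $\mu$ over options. It allows an option $o$ to be terminated after any history $h$, ending in a state $s$, for which $Q^\mu(h,o)<V^\mu(s)$. That is, an option may be terminated when choosing afresh is strictly better than continuing. Our bounds show how far this can fall short of optimal switching.

Give the agent fuel for time $F$, as in their mission-planning example, and include the remaining fuel in the state. The reward is $-1$ per unit time until the agent reaches $G$ or runs out of fuel, with a fixed extra penalty for running out. As before, we consider behavior with finitely many legs.

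Let $\mathcal O_0$ be the landmark options. A *round* selects any policy $\mu_i$ over $\mathcal O_i$, for instance an SMDP-optimal one. It then forms $\mathcal O_{i+1}$ by adding any of the terminations that the interruption theorem allows for $\mu_i$. It may also remove terminations added earlier.

**Corollary (Repeated interruption)** *Suppose $C\ln d\le F\le c\,d/\ln\nu$. With high probability, some switching route reaches $G$ within the fuel limit, but no policy over $\mathcal O_j$ does so for any $j\le c\,d/\ln\nu$, however the rounds are carried out.*

**Proof:** The first statement is Theorem 2. For the second, we prove the following by induction on $j$. If a policy over $\mathcal O_j$ can reach $G$ from a state $s$, then some route from $s$ reaches $G$ within the remaining fuel and has at most $j+1$ interrupted legs. The extra one allows for a last leg cut short by arrival at $G$.

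Take a successful trajectory of the policy. If no added termination occurs on it, we are done. Otherwise let the first occur in state $s'$. It was added using some $\mu_i$ with $i<j$, so $V^{\mu_i}(s')>Q^{\mu_i}(h,o)$.

All failures from $s'$ have the same return, and no return is lower. Hence $\mu_i$ reaches $G$ from $s'$ with positive probability. By induction there is a route from $s'$, within the remaining fuel, with at most $i+1$ interrupted legs. Joining it to the trajectory up to $s'$ adds one more, and $i+2\le j+1$.

Applied at $S$, this gives a successful route whose duration and number of interruptions sum to at most $F+j+1$. For small enough $c$, part 1 of Theorem 1 excludes it. ◇

For example, take $\nu=d^2$ and $F=C\ln d$. The given controllers can complete the task with $O(d\log d)$ switches. Yet $\Omega(d/\log d)$ rounds of exact planning and interruption pass before any policy over the modified options completes it.

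# 6 Closing

For random landmarks in high dimension, switching is exponentially faster than the best plan that commits to its options. It is also slower than unrestricted motion by a factor of order $\log d$, and no switching rule can remove that factor. The fast routes pass through points where many controllers are available at once. Under a fuel limit, a few rounds of interruption cannot find any such route.

Our results are asymptotic in the dimension and say nothing about the planar example. We have not proved an upper bound matching part 2 of Theorem 1. The corollary also relies on the fuel limit. Without one, Theorem 3 still applies to the interrupted SMDP-optimal policy, but its actual travel time remains open.
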